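# VARIANCE CERTIFICATES FOR DISCRETE MEAN-FIELD INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can evaluations of an unnormalized distribution $P$ on $\{0,1\}^n$, taken at draws from a product approximation $Q$, prove that $Q$ is accurate? In general they cannot, because $P$ may have mass that $Q$ never visits. We show that a discrete curvature condition excludes this in every dimension. Assume that the marginals of $Q$ lie in $[b,1-b]$, and that the log generating polynomials of $P$ and of its complement have second derivative at most $\rho$ along nonnegative unit directions. The case $\rho=0$ includes all Rayleigh measures, such as symmetric determinantal processes, and all $M^\natural$-concave Gibbs measures, such as weighted independent sets of matroids. With constants depending only on $b$ and $\rho$, total variation and squared Hellinger distance are equivalent to truncated moments of the difference of two independent log ratios under $Q$. Thus $O(1/\varepsilon)$ evaluations certify a total variation error of order $\varepsilon$. Moreover, $\mathrm{KL}(Q\|P)$ is at most a constant times the log-ratio variance whenever that variance is below a dimension-free threshold. Counterexamples show that neither spectral independence under all external fields nor log-submodularity suffices.

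## 1 INTRODUCTION

Mean-field variational inference approximates a distribution $P=\pi/Z$ on $\{0,1\}^n$ by a product measure $Q$. One can sample from $Q$ and evaluate $g=\log(\pi/Q)$, but $Z$ is unknown. Practitioners therefore inspect the fluctuations of $g$ (Yao et al., 2018) or minimize its variance (Richter et al., 2020).

The obstacle to a guarantee is *hidden mass*. If half of $P$ sits on a set of tiny $Q$-probability, $g$ can look constant while the approximation is poor (Chatterjee & Diaconis, 2018; Xu, 2026). For Gaussian $Q$, Anonymous (2027) removes this obstacle under relative curvature $\kappa$ and proves $\mathrm{KL}(Q\|P)\le\mathrm{Var}_Q(g)/(2\kappa)$. That proof translates a sample from $Q$ by a small vector. The cube has no such translations: biasing a coordinate by $u$ requires flipping it with probability of order $|u|$, so the curvature error is first order in $u$.

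This obstruction is real. We show that the variance certificate fails under spectral independence, the standard discrete substitute for strong log-concavity. It holds, in the small-error regime, under a one-sided condition on generating polynomials that we call *monotone curvature*. If this curvature is at most $\rho$ and the marginals of $Q$ lie in $[b,1-b]$, then for independent $X,X'\sim Q$,

$$\mathrm{TV}(P,Q)\asymp\mathbb E\min\{|g(X)-g(X')|,1\},\qquad \mathrm{Var}_Q(g)\le c\ \Longrightarrow\ \mathrm{KL}(Q\|P)\le C\,\mathrm{Var}_Q(g),$$

with constants depending only on $b$ and $\rho$.

**Contributions.** The first three items use these two assumptions.

- **A two-sided certificate** (Theorem 3.1). The law of $g$ under $Q$ determines total variation and Hellinger distance up to constants through bounded statistics. It does the same for KL, through a Huber loss, when the error is small. We assume no stationarity, bounded degree, bound on the increments of $g$, or full support.
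- **No hidden mass** (Theorems 3.2 and 3.3). An interval of bounded length that contains $g$ with sufficiently high $Q$-probability also carries almost all of $P$.
- **Finite-sample guarantees** (Corollary 5.1). Certification needs a number of evaluations independent of $n$, and no analytic bound on a population variance.
- **Boundaries** (Propositions 4.1 and 4.2). Spectrally independent targets and log-submodular targets can both have vanishing log-ratio variance and nonvanishing error.

## 2 SETUP: THE MEAN-FIELD GAP AND MONOTONE CURVATURE

Throughout, $Q=\bigotimes_i\mathrm{Ber}(p_i)$ with $0<b\le p_i\le1-b$. The weights $\pi:\{0,1\}^n\to[0,\infty)$ have sum $Z>0$. Put

$$L=P/Q,\qquad H^2=\mathbb E_Q(\sqrt L-1)^2,\qquad \mathrm{TV}=\mathbb E_Q(1-L)_+ .$$

The log-partition gap is $\log Z-\mathbb E_Qg=\mathrm{KL}(Q\|P)$. Our observable statistics are

$$D_k=\mathbb E\min\{|g(X)-g(X')|^k,1\},\qquad k=1,2,$$

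where the absolute difference is read as $\infty$ if either value is $-\infty$. They do not involve $Z$, and $D_2\le2\,\mathrm{Var}_Q(g)$.

**Monotone curvature.** Let $f(z)=\sum_x\pi(x)z^x$ and $f^*(z)=\sum_x\pi(x)z^{\mathbf 1-x}$. We say that $\pi$ has *monotone curvature at most* $\rho\ge0$ if

$$w^\top\nabla^2\log f(z)\,w\le\rho|w|^2\quad\text{and}\quad w^\top\nabla^2\log f^*(z)\,w\le\rho|w|^2\qquad\text{for all }z>0,\ w\ge0. \tag{1}$$

We call $P^z(x)\propto\pi(x)z^x$ a *tilt* of $P$.

**Proposition 2.1 (Examples).** *Condition (1) holds in the following cases.*

1. *With $\rho=0$, for Rayleigh measures, whose tilts all have pairwise nonpositive correlations.*
2. *With $\rho=0$, whenever $f$ and $f^*$ are log-concave on the positive orthant. This includes $\pi=e^\nu$ for every $M^\natural$-concave $\nu:\{0,1\}^n\to\mathbb R\cup\{-\infty\}$.*
3. *With $\rho=16e^{4B}/\eta$, for $\pi(x)=\exp(x^\top Jx/2+a^\top x)$ with $0\preceq J\preceq(4-\eta)I$, $\eta>0$, and $|a_i|+\sum_j|J_{ij}|\le B$ for all $i$.*

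The first class contains all strongly Rayleigh measures, including determinantal processes with symmetric kernels (Borcea et al., 2009). The second contains weighted independent sets of any matroid, random-cluster models with $0<q\le1$, and exponentials of gross-substitutes valuations (Murota, 2003).

## 3 CERTIFICATES UNDER MONOTONE CURVATURE

In this section $\pi$ satisfies (1).

### 3.1 The two-sided certificate

**Theorem 3.1 (Discrete certificate).** *There are $c_0,C>0$, depending only on $b$ and $\rho$, with the following properties.*

1. *Always,*
$$D_1/8\le\mathrm{TV}\le CD_1,\qquad D_2/36\le H^2\le CD_2 .$$
2. *Let $\mathrm{hub}(t)=\min\{t^2,|t|\}$. If $D_2\le c_0$, then*
$$C^{-1}\,\mathbb E\,\mathrm{hub}(g(X)-g(X'))\le\mathrm{KL}(Q\|P)\le C\,\mathbb E\,\mathrm{hub}(g(X)-g(X')).$$
*In particular, $\mathrm{Var}_Q(g)\le c_0/2$ implies $\mathrm{KL}(Q\|P)\le2C\,\mathrm{Var}_Q(g)$.*
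3. *If $a\in\mathbb R$ and $s=\mathbb E_Q\min\{|g-a|,1\}\le c_0$, then $|\log Z-a|\le\min\{Cs,\log2\}$.*

### 3.2 Ruling out hidden mass

The next result does not require $g$ to be nearly constant.

**Theorem 3.2 (No hidden mass).** *For all $r,\eta>0$ there is $\delta=\delta(b,\rho,r,\eta)>0$ such that, for every $a\in\mathbb R$,*
$$Q(|g-a|>r)\le\delta\quad\Longrightarrow\quad P(|g-a|>r)\le\eta .$$

Both theorems follow from one inequality. For $m\ge1$, let $\Psi_m(u)=u\log u-u+1$ on $[0,m]$, continued by its tangent line beyond $m$.

**Theorem 3.3 (Truncated entropy bound).** *Let $0<c\le1/2$ and suppose $Q(L<c)\le1/2$. There is $C=C(b,\rho,c)$ such that, for all $m\ge1$,*
$$\mathbb E_Q\Psi_m(L)\le C\big[H^2+e^{m^2}Q(L<c)\big]. \tag{2}$$

Since $\Psi_m(u)\ge\frac12u\log m$ for $u\ge m\ge e^2$, this gives

$$P(L\ge m)\le\frac{2C}{\log m}\big[H^2+e^{m^2}Q(L<c)\big],\qquad m\ge e^2. \tag{3}$$

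The upper tail of $L$, which draws from $Q$ miss, is therefore controlled by the lower tail, which they see.

**Why curvature exposes hidden mass.** We first observe a slightly noisy copy of the sample and then reveal its true coordinates one by one. Bounded covariances limit the entropy of the noisy copy to $O(H^2)$. Hidden mass would have to produce much more entropy in the second stage, and that requires many coordinates whose flip would lower the likelihood ratio. We build a *probe* that favors such flips. Curvature forces their effects to accumulate, so the probe reaches a region where $L$ is small. Since the flips are adapted, the probe's law stays close to $Q$, so $Q$ must see that region too.

**Consequence for concentration.** Paouris & Valettas (2018) show that a concave function of a Gaussian vector has a light upper tail at the scale of its actual fluctuations. The following is an exponential counterpart on the cube.

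**Corollary 3.4.** *For every nonconstant $M^\natural$-concave $\nu:\{0,1\}^n\to\mathbb R$ and every $t\ge0$,*
$$Q\big(\nu\ge\mathbb E_Q\nu+t\,\mathbb E_Q|\nu-\mathbb E_Q\nu|\big)\le2e^{-c(b)t}.$$

## 4 WHAT EACH ASSUMPTION CAN SEE: SEPARATING EXAMPLES

In this section $Q$ is uniform.

**Variance versus gradient energy: long circuits.** Take $\lfloor\alpha2^k\rfloor$ disjoint blocks of $k$ coordinates. Up to a constant, let $g$ be minus the number of all-ones blocks. This is minus the nullity function of a matroid, so (1) holds with $\rho=0$. As $k\to\infty$, independence of the blocks gives

$$\mathrm{KL}(Q\|P)\to\alpha/e,\qquad\mathrm{Var}_Q(g)\to\alpha,\qquad\mathbb E_Q\sum_i(g(X)-g(X^i))^2\sim2\alpha k,$$

where $X^i$ is $X$ with coordinate $i$ flipped. For small $\alpha$, Theorem 3.1 has the correct order, whereas the gradient energy in a log-Sobolev certificate diverges.

**Two conditions that do not suffice.**

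**Proposition 4.1 (Spectral independence).** *There is a sequence of targets with $|g(x)-g(x^i)|\le\log4$, all of whose tilts satisfy $\mathrm{Cov}\preceq C\,\mathrm{diag}(\mathrm{Cov})$ with a universal $C$, such that*
$$\mathrm{Var}_Q(g)\to0,\qquad\mathrm{TV}\to1/2,\qquad\mathrm{KL}(Q\|P)\to\log2 .$$

**Proposition 4.2 (Log-submodularity).** *There is a sequence of submodular $g$ with $\mathrm{Var}_Q(g)\to0$, $\mathrm{TV}\to1$ and $\mathrm{KL}(Q\|P)\to\infty$.*

The second example also shows that Corollary 3.4 fails for general submodular functions.

## 5 COMPUTING A CERTIFICATE

**Corollary 5.1 (Finite samples).** *Assume (1) and let $0<\alpha<1$.*

1. *Let $\widehat D$ be the average of $\min\{|g(X)-g(X')|,1\}$ over $N$ independent pairs from $Q$, and let $t=\log(2/\alpha)/N$. With probability at least $1-\alpha$,*
$$\mathrm{TV}\le2C(\widehat D+t)\le32C(\mathrm{TV}+t).$$
2. *For $r>0$ and $0<\eta<1$ there is $N_0=N_0(b,\rho,r,\eta,\alpha)$ such that, for $N\ge N_0$ independent draws from $Q$, the following holds with probability at least $1-\alpha$. If the values $g(X_i)$ are finite and have range at most $r$, then*
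$$\Big|\frac1{NZ}\sum_{i=1}^Ne^{g(X_i)}-1\Big|\le\eta .$$

For fixed $\alpha<1/2$, the order $1/N$ in part 1 is optimal among procedures that evaluate $\pi$ only at draws from $Q$. To see this, take $Q$ uniform and $n$ large. Compare $\pi\equiv1$ with the matroid weight $\mathbf 1\{\sum_ix_i\le k\}$, chosen to remove mass between $1/(8N)$ and $1/(4N)$. All $2N$ evaluations agree with probability at least $1/2$.

## 6 RELATED WORK

**Checking approximate posteriors.** Dehaene (2019) uses half the log-ratio variance to approximate KL. Chen (2026) proves that it is an upper bound for concave log ratios under a Gaussian. Anonymous (2027), the starting point of this work, treats semiconcave log ratios and uniformly curved continuous references. Discrete mean-field errors have been bounded through interaction norms or gradient complexity (Jain et al., 2018; Eldan, 2018; Augeri, 2019). Those bounds need structural information about the model, whereas ours use sampled values and are two-sided. Constant-sample identity testing is known when *normalized* probabilities can be evaluated (Canonne & Rubinfeld, 2014).

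**Functional inequalities.** Spectral and entropic independence give Poincaré and modified log-Sobolev inequalities (Anari et al., 2020; 2021), which involve gradient energy. Our first stage uses stochastic localization with bounded covariances, as in Eldan & Shamir (2022), and Lipschitz dependence on the driving noise, as in Mikulincer & Shenfeld (2024). The probe is inspired by the adapted shifts in Anonymous (2027) and by the perturbed Föllmer drift of Eldan & Lee (2018). For monotone functions, variance-scale tail bounds go back to the correlation argument of Janson (1990). The weight in Proposition 4.1 is a stopped version of the singular doubling construction of Kahane (1969).

## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The constants produced by the proof are far too large for numerical use. The KL certificate is proved only below a threshold, and we do not know whether it extends to all variances. The proof uses curvature of both $f$ and $f^*$, so it does not cover every distribution with a log-concave generating polynomial. Dependence on $b$ is unavoidable, since for $n=1$ a nearly deterministic $Q$ can miss half of $P$.

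**Conclusion.** Under monotone curvature and balanced marginals, a mean-field approximation that looks accurate on its own samples is accurate, uniformly in the dimension. Covariance bounds alone do not give this guarantee.

## A THE CURVATURE CONDITION

Let $m_i=\mathbb E_{P^z}X_i$. Substituting $w_i=\theta_iz_i$, and treating $f^*$ at $1/z$ likewise, shows that (1) is equivalent to

$$\mathrm{Var}_{P^z}(\theta^\top X)\le\min\Big\{\sum_i\theta_i^2(m_i+\rho z_i^2),\ \sum_i\theta_i^2(1-m_i+\rho z_i^{-2})\Big\}\qquad(z>0,\ \theta\ge0). \tag{4}$$

We identify functions on the cube with their multilinear extensions to $[0,1]^n$.

**Lemma A.1.** *Assume (1).*

1. *Every tilt has covariance at most $4(1+\rho)I$.*
2. *For $\alpha,\beta\ge0$, the weights $\alpha\pi(0,\cdot)+\beta\pi(1,\cdot)$ satisfy (1) unless they vanish identically. The same holds for any other coordinate.*
3. *Let $y\in[0,1]^n$ with $L(y)>0$. Let $h\ge0$ be supported on $\{i:y_i=0\}$, and put $e_i=h_i/(1+h_i)$. With $\Lambda=(1+\rho/b^2)/2$,*
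$$\log L(y+e)\le\log L(y)+\frac{h^\top\nabla L(y)}{L(y)}+\Lambda|h|^2. \tag{5}$$

*Proof.* (1) Split $\theta$ into four disjointly supported pieces, according to the sign of $\theta_i$ and whether $z_i\le1$. By (4), each piece $\theta'$ contributes standard deviation at most $\sqrt{1+\rho}\,|\theta'|$. Add these bounds and use Cauchy–Schwarz.

(2) For $\alpha,\beta>0$, the new polynomials are $\alpha f(\beta/\alpha,\cdot)$ and $\beta f^*(\alpha/\beta,\cdot)$. The remaining cases follow by continuity in the coefficients.

(3) Let $U$ be the support of $h$, and regard $\varphi(h)=L(y+e)\prod_{i\in U}(1+h_i)$ as a polynomial in $(h_i)_{i\in U}$. It is a positive multiple of the generating polynomial obtained by applying part 2 to all coordinates outside $U$, evaluated at $z_i=h_i(1-p_i)/p_i$. Hence $s\mapsto\log\varphi(sh)$ has second derivative at most $\rho|h|^2/b^2$. Also $\varphi(0)=L(y)$ and $\partial_i\varphi(0)=L(y)+\partial_iL(y)$. Taylor's formula and $\log(1+h_i)\ge h_i-h_i^2/2$ give (5). □

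*Proof of Proposition 2.1.* (1) The entries $z_iz_j\partial_{ij}\log f$ are the covariances for $i\ne j$ and $-m_i^2$ for $i=j$. All are nonpositive. Complementation preserves the Rayleigh property.

(2) The first assertion is immediate. For the second, we use Brändén & Huh (2020, Theorems 2.30 and 3.14): if $\tilde\nu$ is $M$-concave, then $\sum_\alpha e^{\tilde\nu(\alpha)}z^\alpha/\alpha!$ is Lorentzian, and hence log-concave on the positive orthant. By the definition of $M^\natural$-concavity, this applies to $\tilde\nu(N-\sum_ix_i,x)=\nu(x)$ for every $N\ge n$. Set the extra variable equal to $N$, multiply by $N!/N^N$, and let $N\to\infty$. The limit is $f$. The same argument treats $f^*$, since $x\mapsto\nu(\mathbf1-x)$ is $M^\natural$-concave.

(3) Following Bauerschmidt & Bodineau (2019), let $X\sim P^z$, $\xi=J^{1/2}X+N(0,I)$ and $\phi=a+J^{1/2}\xi$. Given $\xi$, the coordinates of $X$ are independent, with odds $z_ie^{\phi_i}$ and variances $v_i\le\min\{z_ie^{\phi_i},z_i^{-1}e^{-\phi_i}\}$. The density of $\xi$ is proportional to $e^{-|\xi|^2/2}\prod_i(1+z_ie^{\phi_i})$, so it is $\eta/4$-strongly log-concave. Its Poincaré inequality gives
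$$\mathrm{Var}(\theta^\top X)\le\sum_i\theta_i^2\big(\mathbb Ev_i+16\eta^{-1}\mathbb Ev_i^2\big).$$
Since $\mathbb Ev_i\le\min\{m_i,1-m_i\}$ and $\mathbb Ee^{\pm2\phi_i}\le e^{4B}$, (4) follows. □

## B THE TRUNCATED ENTROPY BOUND

Write $\epsilon=H^2$ and $w=Q(L<c)\le1/2$. We use the elementary bounds

$$(u-2)_+\le2(\sqrt u-1)^2,\qquad\min\{(u-1)^2,|u-1|\}\le6(\sqrt u-1)^2\qquad(u\ge0). \tag{6}$$

### B.1 A two-stage observation

Fix $0<\tau<1/2$, to be chosen from $b$ and $\rho$. In this appendix, $C$ may depend on $b,\rho,c,\tau$ and nothing else.

Choose $s$ with $\Pr(N(0,1)>\sqrt s/2)=\tau$. Let $Y_t=tX+W_t$, where $W$ is an independent Brownian motion, and let $S_i=\mathbf1\{Y_{s,i}>s/2\}$. Thus $S$ is obtained from $X$ by flipping each bit with probability $\tau$. Unless stated otherwise, $X\sim Q$. The posterior means $q_i=\Pr(X_i=1\mid S_i)$ satisfy

$$\gamma\le q_i\le1-\gamma,\qquad q_i(1-q_i)\le2\tau/b,\qquad\gamma:=b\tau .$$

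Let $\mathcal F_j=\sigma(S,X_1,\dots,X_j)$ and $y^j=(X_{\le j},q_{>j})$. Then $L_j=L(y^j)$ is a martingale ending at $L(X)$. Its two possible values at step $j$ are
$$B_j^0=L(X_{<j},0,q_{>j}),\qquad B_j^1=L(X_{<j},1,q_{>j}).$$
This pair is $\mathcal F_{j-1}$-measurable and independent of $X_j$.

For convex $\varphi$, put $\mathcal J_j(\varphi)=\mathbb E[\varphi(L_j)\mid\mathcal F_{j-1}]-\varphi(L_{j-1})\ge0$. The expectations of these gaps sum to $\mathbb E\varphi(L)-\mathbb E\varphi(L_0)$. If $\varphi''\ge k$ between $B_j^0$ and $B_j^1$, then

$$\mathcal J_j(\varphi)\ge\tfrac14\gamma k\,(B_j^0-B_j^1)^2. \tag{7}$$

Finally, with $0/0=0$, define
$$I_0(M)=\sum_j\mathbb E\Big[\frac{(B_j^0-B_j^1)_+^2}{B_j^0};\ B_j^0\le M\Big],$$
and define $I_1(M)$ by exchanging $0$ and $1$.

### B.2 The noisy copy carries little entropy

**Lemma B.1.** $\mathbb E[L_0\log L_0]\le C\epsilon$.

*Proof.* Here let $X\sim P$. Write $m_P(t,y)$ and $m_Q(t,y)$ for the posterior means of $X$ given $Y_t=y$ under the two priors. Because $x_i^2=x_i$, the posteriors are tilts. The Jacobians of the means are their covariances, so both means are $4(1+\rho)$-Lipschitz in $y$ by Lemma A.1.

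The innovation representation is $dY_t=m_P(t,Y_t)\,dt+d\widetilde W_t$, with $\widetilde W$ a Brownian motion. Put $u_t=(m_P-m_Q)(t,Y_t)$ and $A=\int_0^s|u_t|^2dt$. The drifts are bounded, so Girsanov's theorem and data processing bound the quantity in the lemma by $\frac12\mathbb E_PA$.

The likelihood ratio of the $Q$-path law to the $P$-path law is $R=\exp(-\int u^\top d\widetilde W-A/2)$. We have $\sqrt R=\mathcal E^{2/3}e^{-A/16}$, where $\mathcal E=\exp(-\frac34\int u^\top d\widetilde W-\frac9{32}A)$ has mean one. Hölder's inequality and data processing give
$$\mathbb E_Pe^{-3A/16}\ge(\mathbb E_P\sqrt R)^3\ge(1-\epsilon/2)^3 .$$
Moreover $1-\epsilon/2=\mathbb E_Q\sqrt L\ge\sqrt c/2$. There are therefore $a,\beta>0$, depending only on $c$, such that
$$P(A\le a)\ge\beta,\qquad\mathbb E_P\min\{A,a\}\le C\,\mathbb E_P(1-e^{-3A/16})\le C\epsilon .$$

By Grönwall's inequality, $\sqrt A$ is a $C$-Lipschitz function of $\widetilde W$ in the uniform norm, hence also in the Cameron–Martin norm. Let $F=(\sqrt A-\sqrt a)_+$. Its gradient vanishes almost everywhere on $\{A\le a\}$, so the Gaussian Poincaré inequality on Wiener space gives $\mathrm{Var}_PF\le C\,P(A>a)\le C\epsilon$. Cauchy–Schwarz gives $(\mathbb E_PF)^2\le(1-\beta)\mathbb E_PF^2$, so $\mathbb E_PF^2\le C\epsilon$. Finally, $A\le2\min\{A,a\}+2F^2$. □

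### B.3 An adapted probe

**Lemma B.2.** *For $M\ge4$ and $i\in\{0,1\}$,*
$$b\,I_i(M)\le4\Lambda\,\mathbb E\Psi_{M^2}(L)+C(\epsilon+e^Mw).$$

The coefficient $4\Lambda$ does not depend on $\tau$, and this is what will close the argument.

*Proof.* The assumptions are invariant under complementation, so we take $i=0$. Set $K=M^2$ and $a_j=(B_j^0-B_j^1)_+/B_j^0$.

*Step 1: stopping the likelihood ratio.* Let $\zeta$ be the first $j\in\{0,\dots,n-1\}$ with $\{B_{j+1}^0,B_{j+1}^1\}\not\subset[c/2,K]$, and let $\zeta=n$ if there is none. This is a stopping time.

If $L_j<c/2$, then $\Pr(L<c\mid\mathcal F_j)>1/2$. Doob's inequality therefore gives $\Pr(\min_jL_j<c/2)\le2w$. Applied to $(L_j-2)_+$, with (6), it gives $\Pr(\max_jL_j>K)\le4\epsilon/K$. Each next value has conditional probability at least $\gamma$, so

$$\Pr(\zeta<n)\le\gamma^{-1}(2w+4\epsilon/K). \tag{8}$$

Let $\chi(u)=u-1-\log u$ for $u\ge c/2$, continued by its tangent below $c/2$. Then $0\le\chi(u)\le C(\sqrt u-1)^2$. By (7), $\mathcal J_j(\chi)\ge\gamma a_j^2/4$ for $j\le\zeta$. Hence

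$$\mathbb E\sum_{j\le\zeta}a_j^2\le C\epsilon. \tag{9}$$

*Step 2: constructing the probe.* Put $\kappa=1/(2\Lambda)\le1$ and
$$h_j=\kappa a_j(1-X_j)\mathbf1\{j\le\zeta\},\qquad e_j=h_j/(1+h_j).$$
Conditionally on $\mathcal F_n$, draw independent $\widetilde X_j\sim\mathrm{Ber}(X_j+e_j)$. Let $\mathcal G_j=\sigma(\mathcal F_j,\widetilde X_{\le j})$. Given $\mathcal G_{j-1}$, the mean of $\widetilde X_j$ is $q_j+d_j<1$, where $0\le d_j\le a_j\mathbf1\{j\le\zeta\}$.

Define a probability measure $\Pr_0$ by
$$\frac{d\Pr_0}{d\Pr}=\prod_j\frac{\mathrm{Ber}(q_j)(\widetilde X_j)}{\mathrm{Ber}(q_j+d_j)(\widetilde X_j)}.$$
Under $\Pr_0$, the law of $S$ is unchanged and $\widetilde X_j$ is $\mathrm{Ber}(q_j)$ given $\mathcal G_{j-1}$. In particular, $\widetilde X\sim Q$. By (9),
$$\mathrm{KL}(\Pr\|\Pr\nolimits_0)\le\mathbb E\sum_j\frac{d_j^2}{q_j(1-q_j)}\le C\epsilon .$$
The entropy inequality thus gives, for every $\mathcal G_n$-measurable $V$,

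$$\mathbb EV\le C\epsilon+\mathbb E_0(e^V-1). \tag{10}$$

*Step 3: the probe rarely has a small value.* Let $\ell$ be the multilinear extension of $\min\{L,2\}$. Define
$$\tilde\ell_j=\ell(\widetilde X_{\le j},q_{>j}),\qquad\bar\ell_j=\mathbb E[\tilde\ell_j\mid\mathcal F_n]=\ell(y^j+e^j),$$
where $e^j=(e_1,\dots,e_j,0,\dots,0)$. Define $h^j$ in the same way. Under $\Pr_0$, $(\tilde\ell_j)$ is a $\mathcal G$-martingale ending at $\ell(\widetilde X)$.

Let $\sigma$ be the first $j$ such that $j=\zeta$, or such that one of the two values of $X_{j+1}$ would give $\bar\ell_{j+1}<c/4$. This is an $\mathcal F$-stopping time.

As in Step 1, $\Pr_0(\min_j\tilde\ell_j<c/2)\le2w$. If $\bar\ell_j<c/4$, Markov's inequality gives $\Pr(\tilde\ell_j<c/2\mid\mathcal F_n)\ge1/2$. Applying (10) to $V=M\mathbf1\{\min_j\tilde\ell_j<c/2\}$, we obtain

$$\Pr(\sigma<\zeta)\le\frac2\gamma\Pr\big(\min_j\tilde\ell_j<c/2\big)\le\frac{C(\epsilon+e^Mw)}M. \tag{11}$$

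Optional stopping and (6) give $\mathbb E_0(1-\tilde\ell_\sigma)\le2\epsilon$ and $\mathbb E_0(1-\tilde\ell_\sigma)^2\le6\epsilon$. Apply (10) to both variables, using $e^v-1\le v+v^2$ for $|v|\le1$. Conditioning on $\mathcal F_n$ then yields

$$\mathbb E(1-\bar\ell_\sigma)\le C\epsilon,\qquad\mathbb E(1-\bar\ell_\sigma)^2\le C\epsilon. \tag{12}$$

*Step 4: curvature makes the decreases accumulate.* Put
$$t_j=a_j^2B_j^0(1-X_j),\qquad\Gamma=\mathbb E\sum_{j\le\sigma}t_j,\qquad N_j=(h^j)^\top\nabla L(y^j).$$
For $i<j$, multilinearity gives $\mathbb E[\partial_iL(y^j)\mid\mathcal F_{j-1}]=\partial_iL(y^{j-1})$. For $j\le\zeta$, the new term of $N_j$ is $h_j(B_j^1-B_j^0)=-\kappa t_j$, and $h_j^2L_j=\kappa^2t_j$. Optional stopping gives
$$\mathbb EN_\sigma=-\kappa\Gamma,\qquad\mathbb E[L_\sigma|h^\sigma|^2]=\kappa^2\Gamma .$$

On $\{\sigma\ge1\}$ we have $L_\sigma\in[c/2,K]$ and $L(y^\sigma+e^\sigma)\ge\bar\ell_\sigma\ge c/4$. Apply (5) at $y^\sigma$, multiply by $L_\sigma$, and take expectations:

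$$\frac\Gamma{4\Lambda}=(\kappa-\Lambda\kappa^2)\Gamma\le\mathbb E\big[L_\sigma\log(L_\sigma/\bar\ell_\sigma);\ \sigma\ge1\big]. \tag{13}$$

For $u\in[c/2,K]$ and $v\in[c/4,2]$,
$$u\log(u/v)=\Psi_K(u)+(u-v)+(v-1-\log v)+(1-u)\log v .$$
By (6), the last two terms total at most $C[(v-1)^2+(\sqrt u-1)^2]$. Insert this bound in (13). The restriction $\sigma\ge1$ can then be dropped, because $L_0\ge\bar\ell_0$ and all other terms are nonnegative. Jensen's inequality, $\mathbb EL_\sigma=1$ and (12) give

$$\Gamma\le4\Lambda\,\mathbb E\Psi_K(L)+C\epsilon. \tag{14}$$

*Step 5: removing the stopping.* Let $\psi_M(u)=u\log(u/M)-u+M$ on $[0,M]$, and $\psi_M=0$ beyond $M$. It is convex and takes values in $[0,M]$. By (7), $t_j\mathbf1\{B_j^0\le M\}\le(4/\gamma)\mathcal J_j(\psi_M)$. Since $X_j$ is independent of $(B_j^0,B_j^1)$,
$$b\,I_0(M)\le\sum_j\mathbb E[t_j;\,B_j^0\le M]\le\Gamma+\frac4\gamma\mathbb E[\psi_M(L_n)-\psi_M(L_\sigma)]\le\Gamma+\frac{4M}\gamma\Pr(\sigma<n).$$
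Now use (8), (11) and (14). □

### B.4 Closing the entropy estimate

**Lemma B.3.** *For $m\ge2/\gamma$,*
$$\mathbb E\Psi_m(L)-\mathbb E\Psi_m(L_0)\le2\sqrt{2\tau/b}\,\big(I_0(m^2)+I_1(m^2)\big)+2\epsilon .$$

*Proof.* Let $B$ equal $1$ with probability $q$ and $r\in[0,1]$ otherwise. We claim that
$$\mathrm{Ent}(B)\le2\sqrt{q(1-q)}\,(1-r)^2 .$$
For $r\ge1/2$, use $\mathrm{Ent}(B)\le\mathrm{Var}(B)/\mathbb EB$. For $r<1/2$, convexity and homogeneity of entropy give $\mathrm{Ent}(B)\le(1-r)q\log(1/q)$, and $q\log(1/q)\le\sqrt q\,(1-q)$. This proves the claim.

Since $u\log u-\Psi_m(u)$ is convex, it follows that
$$\mathcal J_j(\Psi_m)\le2\sqrt{2\tau/b}\ \frac{(B_j^0-B_j^1)^2}{\max\{B_j^0,B_j^1\}} .$$
This handles the steps with $\max\{B_j^0,B_j^1\}\le m^2$.

At every other step, $L_{j-1}\ge\gamma m^2\ge2m$. The function $\Psi_m-\psi_m$ is affine, and $\psi_m(u)\le(m-u)_+$. Therefore
$$\mathcal J_j(\Psi_m)\le\mathbb E[(2m-L_j)_+\mid\mathcal F_{j-1}]=\mathcal J_j\big((\cdot-2m)_+\big).$$
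These steps contribute at most $\mathbb E(L-2m)_+\le2\epsilon$. □

*Proof of Theorem 3.3.* Since $\Psi_m'(u)=\log\min\{u,m\}$, we have $\Psi_{m^4}\le4\Psi_m$. Also $\mathbb E\Psi_m(L_0)\le\mathbb E[L_0\log L_0]$. For $m\ge2/\gamma$, the three lemmas give
$$\mathbb E\Psi_m(L)\le\frac{64\Lambda}b\sqrt{2\tau/b}\ \mathbb E\Psi_m(L)+C(\epsilon+e^{m^2}w).$$
Choose $\tau$ so that the first coefficient is at most $1/2$, and absorb that term. Smaller $m$ follow because $\Psi_m$ increases with $m$. □

## C FROM THE ENTROPY BOUND TO CERTIFICATES

The event $\{L<c\}$ involves the unknown normalizer. A continuity argument removes this dependence.

*Proof of Theorem 3.2.* We may assume $\eta\le1/3$. Put $R=e^{g-a}$, $z=\mathbb E_QR$ and $E=\{R\notin[e^{-r},e^r]\}$.

First suppose $z\le2e^r$. Outside $E$ we have $L=R/z\ge e^{-2r}/2$. If $Q(E)\le\delta_1\le1/2$, then (3) gives
$$P(E)\le P(L\ge m)+m\delta_1\le\frac{C(1+e^{m^2}\delta_1)}{\log m}+m\delta_1 .$$
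Choose $m$ and then $\delta_1$ so that this is at most $\eta$. It follows that $z=\mathbb E_Q[R;E^c]/P(E^c)\le\frac32e^r$. Thus, in any dimension, no instance satisfying (1) has both $Q(E)\le\delta_1$ and $z=2e^r$.

Now let $Q(E)\le\delta:=b\delta_1/2$. It remains to show that $z<2e^r$. Choose $x_1,\dots,x_n$ successively so that $Q(E\mid x_{\le j})\le\delta$ for every $j$. Given $x_{<j}$, either value of the next coordinate then leaves $E$ with conditional probability at most $\delta/b$. For $t\in[0,1]$, consider the instance
$$R_{j,t}=(1-t)R(x_{<j},0,\cdot)+tR(x_{<j},1,\cdot)$$
on the remaining coordinates. It lies in $[e^{-r},e^r]$ except with probability at most $2\delta/b=\delta_1$. Its weights satisfy (1) by Lemma A.1. Hence its mean is never $2e^r$.

As $t$ moves from $p_j$ to $x_j$, this mean moves continuously from $\mathbb E_Q[R\mid x_{<j}]$ to $\mathbb E_Q[R\mid x_{\le j}]$. Concatenation gives a continuous path from $z$ to $R(x)\le e^r$ that avoids $2e^r$. So $z<2e^r$. □

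*Proof of Theorem 3.1.* Constants now depend only on $b$ and $\rho$.

*Step 1: known normalization.* Let $v=\mathbb E_Q\min\{(L-1)^2,1\}$. We claim that $H^2\le Cv$. This is trivial for $v>1/8$. Otherwise $Q(L<1/2)\le4v\le1/2$, and (3) gives
$$H^2\le P(L\ge m)+mv\le\frac{2C}{\log m}(H^2+4e^{m^2}v)+mv .$$
A sufficiently large constant $m$ proves the claim.

*Step 2: unknown normalization.* Fix $a$, keep $R$ and $z$ as above, and put $s_k=\mathbb E_Q\min\{|g-a|^k,1\}$. Then $s_1^2\le s_2\le s_1$ and $\mathbb E_Q\min\{|R-1|^k,1\}\le2^ks_k$.

If $z\in[1/2,2]$, then $v\le32s_2+8(z-1)^2$. Also $\mathbb E_Q(R-4)_+\le2\,\mathbb E_Q(L-2)_+\le4H^2$. Splitting $R$ at $4$ and using Step 1 gives

$$|z-1|\le6s_1+C_1\big(s_2+(z-1)^2\big). \tag{15}$$

For $0<\eta<1$ we have $Q(|g-a|>\eta)\le s_2/\eta^2$. When $s_2$ is small enough, Theorem 3.2 with $r=\eta$ therefore gives $(1-\eta)e^{-\eta}\le z\le e^\eta/(1-\eta)$. Choose $\eta$ so that this forces $|z-1|\le\min\{1/2,1/(2C_1)\}$. The quadratic term in (15) can then be absorbed. For $s_2\le c_0$ we obtain
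$$|z-1|\le Cs_1,\qquad H^2\le Cs_2,\qquad\mathrm{TV}=\mathbb E_Q(z-R)_+/z\le Cs_1 .$$
Since $z=Ze^{-a}$, this proves part 3.

*Step 3: pair statistics.* If $D_k\le c_0<1$, some $x'$ with $g(x')$ finite satisfies $s_k\le D_k$ for $a=g(x')$. Step 2 then gives the upper bounds in part 1. They are trivial when $D_k>c_0$. For the lower bounds, put $u=\log L$ and combine the triangle inequality with
$$\min\{|u|,1\}\le2|e^u-1|,\qquad\min\{|u|,1\}\le3|e^{u/2}-1| .$$

*Step 4: relative entropy.* We have $\mathrm{KL}(Q\|P)=\mathbb E_Q(e^u-1-u)$. If $\pi$ has a zero, all quantities in the display of part 2 are infinite, so assume it has none. The lower bound follows from $\mathrm{hub}(u)\le3(e^u-1-u)$ and $\mathrm{hub}(u-u')\le4\,\mathrm{hub}(u)+4\,\mathrm{hub}(u')$.

For the upper bound,
$$\mathrm{KL}(Q\|P)\le CH^2+\mathbb E_Q[|u|;\,u<-2].$$
After decreasing $c_0$, part 1 gives $Q(|u|>1)\le9H^2\le1/2$. For an independent copy $u'$, this implies $\mathbb E\,\mathrm{hub}(u-u')\ge\frac14\mathbb E_Q[|u|;u<-2]$. Finally, $H^2\le CD_2\le C\,\mathbb E\,\mathrm{hub}(u-u')$. □

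*Proof of Corollary 3.4.* Let $g=c_0(\nu-\mathbb E_Q\nu)/\mathbb E_Q|\nu-\mathbb E_Q\nu|$. Positive scaling and addition of affine functions preserve $M^\natural$-concavity, so $\pi=e^gQ$ satisfies (1) with $\rho=0$. Part 3 of Theorem 3.1 with $a=0$ gives $\mathbb E_Qe^g\le2$. Apply Markov's inequality. □

*Proof of Corollary 5.1.* (1) A variable $\xi\in[0,1]$ with mean $D_1$ satisfies $\mathbb Ee^{-\xi}\le e^{-D_1/2}$ and $\mathbb Ee^{\xi}\le e^{2D_1}$. Hence $D_1/2-t\le\widehat D\le2D_1+t$ with probability at least $1-\alpha$. Apply Theorem 3.1.

(2) Let $\delta\le1/2$ be given by Theorem 3.2 for $(r,\eta/2)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, for large $N$, with probability at least $1-\alpha/2$, every interval has empirical frequency within $\delta/2$ of its probability under the law of $g$. We work on this event.

If no interval of length $r$ has probability at least $1-\delta$, the range condition fails. Otherwise fix such an interval, with center $a$. The sample meets it, so under the range condition the whole sample lies in $I=[a-2r,a+2r]$. The estimator is then the sample mean of $Z^{-1}e^g\mathbf1\{g\in I\}$. This variable has mean $P(g\in I)\in[1-\eta/2,1]$. It is at most $2e^{3r}$, because $Z\ge e^{a-r}/2$. Hoeffding's inequality completes the proof. □

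## D BOUNDARIES OF THE CERTIFICATE

*Proof of Proposition 4.1.* **The weight.** A *cell* is an integer interval $[a3^r,(a+1)3^r)$ with $a\in\mathbb Z$ and $r\ge0$. Fix $N$ and label all cells of length at least $3^N$ by $1$. Label smaller cells recursively. A cell with label $k\ge1$ has children labelled $k-1,k+1,k-1$, and a cell with label $0$ has all children labelled $0$. Let $\omega(j)=2^{k}$, where $k$ is the label of $\{j\}$.

The average of $\omega$ on a cell with label $k$ is $2^k$. By induction, adjacent cells of equal length have labels within $2$ of each other. Passing to ancestors $\lceil\log_3d\rceil$ generations up shows that averages on equal cells $d\ge1$ positions apart differ by a factor at most $16d^2$.

**The error.** Take $\pi(x)=\omega(T)$ with $T=\sum_ix_i$. The increments of $g$ are at most $\log4$. As $n\to\infty$, $T$ becomes uniform modulo $3^N$ under $Q$. For a uniform residue, the final label $k$ results from $N$ steps of a walk started at $1$ and absorbed at $0$, with downward probability $2/3$. Therefore
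$$\mathbb E2^k=2,\qquad\mathbb E[2^{k/2};k>0]\le\sqrt2\,(2\sqrt2/3)^N\to0 .$$
Letting $n\to\infty$ and then $N\to\infty$ gives the three stated limits.

**The covariances.** Every tilt is proportional to $\omega(T)\mu$ for a product measure $\mu$. Let $v_i$ be the coordinate variances of $\mu$, and put $s=1+(\sum_iv_i)^{1/2}$ and $\bar T=\mathbb E_\mu T$. If $T'$ omits at most two summands from $T$, and $\Delta$ is the backward difference in $k$, then

$$|\Delta^j\mu(T'=k)|\le Cs^{-1-j}e^{-|k-\bar T|/s},\qquad j=0,1,2. \tag{16}$$

Indeed, for $\xi=e^{\pm1/s+\mathrm i\phi}$ with $|\phi|\le\pi$, the product formula gives $|\mathbb E_\mu\xi^{T'}|\le Ce^{\pm\bar T/s-cs^2\phi^2}$. Also $|1-\xi|\le C(1/s+|\phi|)$. Cauchy's formula yields (16).

Write $\bar X=X-\mathbb E_\mu X$. For $i\ne j$,
$$\mathbb E_\mu[\bar X_i\bar X_j;T=k]=v_iv_j\,\Delta^2\mu(T-X_i-X_j=k).$$
The diagonal term is at most $v_i\max_{l\in\{k-1,k\}}\mu(T-X_i=l)$. Since $(\sum_i|\theta_i|v_i)^2\le s^2\sum_i\theta_i^2v_i$,

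$$\mathbb E_\mu[(\theta^\top\bar X)^2;T=k]\le Cs^{-1}e^{-|k-\bar T|/s}\sum_i\theta_i^2v_i. \tag{17}$$

By Chebyshev's inequality, some $k_0$ within $2s$ of $\bar T$ has $\mu(T=k_0)\ge c/s$. By (16) with $j=1$, a bound of the same order holds throughout a cell containing $k_0$ whose length is comparable to $s$. If $\bar\omega$ is the average of $\omega$ on this cell, then $\mathbb E_\mu\omega(T)\ge c\bar\omega$. The polynomial growth of cell averages gives $\sum_k\omega(k)s^{-1}e^{-|k-\bar T|/s}\le C\bar\omega$.

Multiply (17) by $\omega(k)$ and sum. The variance of $\theta^\top X$ under the tilt is then at most $C\sum_i\theta_i^2v_i$. The tilt's marginal odds are within a factor $4$ of those of $\mu$, so its coordinate variances are at least $v_i/4$. □

*Proof of Proposition 4.2.* Split the coordinates into two equal blocks with standardized sums $G_1,G_2$. For $t>0$, put $U=G_1-t$ and $V=-G_2-t$. Define
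$$g=2UV\,\mathbf1\{\max(U,V)>0\}.$$
As a function of $U$, this is $2UV$ when $V\ge0$ and $2U_+V$ when $V<0$. It is therefore concave in $U$, and by symmetry in $V$. Its derivative in $V$ is $2U$ or $2U_+$, which is nondecreasing in $U$. Since $U$ increases and $V$ decreases with $x$, the function $g$ is submodular on the cube.

As $n\to\infty$, $(U,V)$ converges in law, and in all moments, to a pair of independent $N(-t,1)$ variables. The limits of $\mathbb E_Qg^2$ and $Q(g\ne0)$ tend to zero as $t\to\infty$. For every fixed $t$, however, $e^g$ has infinite Gaussian expectation, since $2UV-(U+t)^2/2-(V+t)^2/2\to\infty$ in a strip around the ray $U=V>0$. Fatou's lemma gives $Z=\mathbb E_Qe^g\to\infty$, and $P(g=0)\le1/Z\to0$. A diagonal sequence has the stated properties. □
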